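\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tint}{\mathring{\Theta}(4)}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\bf The exact detection boundary for parameter changes\\ in general causal time series models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We study tests of parameter constancy in a class of causal processes that contains the AR($\infty$), ARCH($\infty$) and TARCH($\infty$) models. The alternative has at most $K$ regimes, and $K$ may grow with the sample size $n$. We construct a statistic whose null limit is the supremum of the squared norm of a Brownian bridge. If all regimes have length at least $m$ and $N=n/m$, the test is consistent as soon as the Kullback--Leibler distance to the null hypothesis exceeds $1+\eps$ times
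\[
\log\log N\quad(K=2),\qquad \Big\lfloor\frac{K-1}{2}\Big\rfloor\big(\sqrt{\log N}-\sqrt{\log K}\big)^2\quad(K\ge3).
\]
It uses neither $K$ nor the innovation density. For fixed $K$ one may take $m=1$, and no test succeeds at $1-\eps$ times this level, even if the density is known. For models with a scale parameter and $m/\log N\to\infty$, the boundary is exact up to $K=N^{1/4}$ and has the optimal order for $K=N^\beta$, $\beta<1/2$.

\section{Introduction}

A time series model is usually fitted on the assumption that its parameter is the same throughout the sample. For models with infinite memory, the null behaviour of tests of this assumption is well documented. Much less is known about which departures from it can be detected, and this is the question treated here.

Let $(\xi_t)_{t\in\Z}$ be independent and identically distributed (iid) with law $\mu$, with $E\xi_0=0$, $E\xi_0^2=1$ and $E\xi_0^4<\infty$. Let $\Theta\subset\R^d$ be compact, and let $M_\theta,f_\theta:\R^{\N}\to\R$, $\theta\in\Theta$, be known measurable functions.

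\medskip
\noindent{\bf Class ${\cal M}_T(M_\theta,f_\theta)$:} {\it the processes $(X_t)_{t\in\Z}$ such that}
\begin{equation}\label{model}
X_t=M_\theta(X_{t-1},X_{t-2},\dots)\,\xi_t+f_\theta(X_{t-1},X_{t-2},\dots),\qquad t\in T.
\end{equation}
We observe $X_1,\dots,X_n$, where \eqref{model} holds at time $t$ with a parameter $\theta(t)$. The unobserved past is stationary with parameter $\theta(1)$. We call $(\theta(t))$ the \emph{path}, and we test

\medskip
\noindent $H_0$: $\theta(t)=\theta_0$ for all $t$, with $\theta_0$ unknown;

\noindent $H_1$: the path is not constant, and $\theta(t)=\theta_j$ for $t_{j-1}<t\le t_j$, where $0=t_0<\dots<t_K=n$.

\medskip
\noindent The interval $(t_{j-1},t_j]$ is the $j$th \emph{regime}, and $m_j$ is its length.

Kengne \cite{K} posed this problem and proposed two statistics based on the Gaussian quasi-maximum likelihood estimator (QMLE) of Bardet and Wintenberger \cite{BW}. For Lipschitz coefficients of order $j^{-\ell}$, $\ell>2$, he showed that each converges under $H_0$ to $\sup_\tau\|W_d(\tau)\|^2$, where $W_d$ is a $d$-dimensional Brownian bridge. He also showed that their maximum diverges under one change of fixed size at a time proportional to $n$. Diop and Kengne obtained results of the same kind for $\ell>3/2$, for one change \cite{DK1} and for an epidemic change \cite{DK2}. Estimation of several breaks in this class is treated in \cite{BKW}. Darling--Erd\H{o}s and R\'enyi-type statistics, which are sensitive to a change near an end of the sample, have been studied for various time series models \cite{Ling,HMR,HT}.

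Exact detection boundaries are known for independent observations. For a Gaussian mean, in Kullback--Leibler units, the boundary is $\log\log n$ for one change (Verzelen {\it et al.} \cite{V}) and $\log(n/m)$ for one anomalous segment of length $m$ \cite{DS,ADH,CW}. Arias-Castro {\it et al.} \cite{ACTW} reach the segment boundary in exponential families without knowing the base law, and Jang and Walther \cite{JW} give sharp constants for the simultaneous detection of many changes. The boundary for a sparse mean vector is due to Ingster \cite{I}; see also Donoho and Jin \cite{DJ}.

We obtain the boundary for $H_1$ in the class \eqref{model}. Our statistic has the null limit of \cite{K} under a weaker memory condition, and the test has exact asymptotic size (Theorem \ref{th1}). It is uniformly consistent above an explicit level of the total Kullback--Leibler distance between the path and $H_0$ (Theorem \ref{th2}). The changes may be large or vanishing, their number may grow polynomially, and the innovation density is unknown. Theorem \ref{th3} gives the matching lower bound. To our knowledge, the literature contains no such boundary for testing $H_0$ against $H_1$ in this class.

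Several ingredients are borrowed. Penalized scanning over an approximating family of intervals comes from \cite{DS,ADH,CW}. Adding a term that vanishes under $H_0$ is the power enhancement principle of Fan, Liao and Yao \cite{FLY}. Our local statistics rest on the Donsker--Varadhan variational formula, and one component uses a continuum of instruments in the manner of Bierens \cite{Bi}. The lower bounds follow the mixture method of \cite{DS,I,V}, and the constants $(1-\sqrt\beta)^2$ and $1/2-\beta$ below are those of \cite{I,DJ}. The difficulties specific to \eqref{model} are that the process is not stationary after a change, that it may have only four moments, and that the parameter and the innovation law must be estimated from a sample containing the changes.

Section 2 gives the assumptions, examples and the statistic. Section 3 states the results, and Section 4 proves them.

\section{Assumptions and test statistics}

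\subsection{Assumptions on the class of models}

We write $\partial$ for differentiation in $\theta$, $\|\cdot\|_\Theta$ for the supremum over $\Theta$, and $\|\cdot\|_r$ for the $L^r$ norm. Put $h_\theta=M_\theta^2$. As in \cite{K}, there are two types of models. For the general type we set $\kappa=1$ and $\Psi_\theta=(f_\theta,M_\theta)$. For the ARCH type, $f_\theta=0$, and we set $\kappa=2$ and $\Psi_\theta=h_\theta$.

\medskip
\noindent{\bf Assumption A:} $\theta\mapsto\Psi_\theta(x)$ is twice continuously differentiable, and for $i=0,1,2$ there is a summable sequence $(\alpha^{(i)}_j)_{j\ge1}$ such that
\[
\|\partial^i\Psi_\theta(x)-\partial^i\Psi_\theta(y)\|_\Theta\le\sum_{j\ge1}\alpha_j^{(i)}|x_j^\kappa-y_j^\kappa| .
\]
With $\alpha_j=\alpha_j^{(0)}+\alpha_j^{(1)}$ and $r_t=\sum_{j\ge t}\alpha_j$, we have $\sum_{t\ge1}r_t^2<\infty$.

\medskip
\noindent{\bf Assumption D:} $\inf_{\theta,x}M_\theta(x)>0$.

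\medskip
The last condition in {\bf A} holds if $\alpha_j=O(j^{-\ell})$ with $\ell>3/2$. Let $\mathrm{Lip}_j$ denote the smallest Lipschitz constant with respect to $x_j^\kappa$. Put $\varrho_j(\theta)=\mathrm{Lip}_jf_\theta+\|\xi_0\|_4\mathrm{Lip}_jM_\theta$ if $\kappa=1$, and $\varrho_j(\theta)=\|\xi_0\|_4^2\,\mathrm{Lip}_jh_\theta$ if $\kappa=2$. Define
\[
\Theta(4)=\Big\{\theta\in\Theta:\ \sum_{j\ge1}\varrho_j(\theta)<1\Big\},
\]
and let $\Tint$ be its interior. For $\vartheta\in\Theta(4)$, equation \eqref{model} has a unique causal stationary solution on $\Z$ with a finite fourth moment, and this solution is ergodic \cite[Proposition 1 and Corollary 1]{BW}. We denote its law by $P_\vartheta$. We abbreviate $f_\theta(X_{t-1},X_{t-2},\dots)$ to $f^t_\theta$, and similarly for $M$ and $h$. The next two assumptions concern every $\vartheta\in\Tint$.

\medskip
\noindent{\bf Assumption Id:} if $\theta\in\Theta$ and $(f^0_\theta,M^0_\theta)=(f^0_\vartheta,M^0_\vartheta)$ $P_\vartheta$-a.s., then $\theta=\vartheta$.

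\medskip
\noindent{\bf Assumption Var:} if $v^\top\partial f^0_\vartheta=v^\top\partial M^0_\vartheta=0$ $P_\vartheta$-a.s., then $v=0$.

\medskip
These four assumptions are implied by those of \cite{K}, and they are in force throughout. To speak of Kullback--Leibler distances we need a density.

\medskip
\noindent{\bf Assumption Den:} $\mu$ has a density $p>0$, and $\psi=-p'/p$ has a bounded continuous derivative.

\medskip
The last assumption is used only in the lower bound, and only when $K$ is unbounded.

\medskip
\noindent{\bf Assumption Sc$(\theta_0)$:} for some $s_0>0$ there is a continuous curve $(\theta^{[s]})_{|s|\le s_0}$ with $\theta^{[0]}=\theta_0$, $f_{\theta^{[s]}}=f_{\theta_0}$ and $M_{\theta^{[s]}}=e^sM_{\theta_0}$. Moreover, $E\exp\big(s_0\sup_{|s|\le s_0}|\xi_0\psi(e^s\xi_0)|\big)<\infty$.

\subsection{Examples}

\begin{enumerate}
\item AR($\infty$) models. Let $\theta=(\gamma,\sigma)$, $f_\theta(x)=\sum_j\phi_j(\gamma)x_j$ and $M_\theta=\sigma>0$. Assumption {\bf A} holds if $\|\phi_j\|_\Theta+\|\partial\phi_j\|_\Theta=O(j^{-\ell})$ with $\ell>3/2$ and $\sum_j\|\partial^2\phi_j\|_\Theta<\infty$. Assumptions {\bf Id} and {\bf Var} hold if $\gamma\mapsto(\phi_j(\gamma))_j$ and its differential are injective. Multiplying $\sigma$ by $e^s$ gives the curve in {\bf Sc}.
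\item GARCH(1,1) models. Let $h^t_\theta=a_0+a_1X_{t-1}^2+b_1h_\theta^{t-1}$, with $\Theta$ a compact subset of $(0,\infty)^2\times[0,1)$. This model is of ARCH type, with geometrically decaying coefficients. Assumptions {\bf Id} and {\bf Var} hold if $\xi_0^2$ is not constant. Multiplying $(a_0,a_1)$ by $e^{2s}$ gives the curve in {\bf Sc}.
\end{enumerate}
The conditions on $p$ in {\bf Den} and {\bf Sc} hold for the standardized Gaussian and logistic laws, and for Student laws with more than four degrees of freedom.

\subsection{Test statistics}

Put $\X_t=(X_t,X_{t-1},\dots)$ and
\[
z_t(\theta)=\frac{X_t-f^t_\theta}{M^t_\theta},\qquad q_t(\theta)=z_t(\theta)^2+\log h^t_\theta,\qquad Y_t=1+\sum_{j\ge1}\alpha_j|X_{t-j}|^\kappa .
\]
A hat on any of these quantities means that the $X_s$, $s\le0$, are replaced by $0$. A time interval $(a,b]$ with real endpoints stands for its intersection with $\{1,\dots,n\}$, and $|I|$ is the cardinality of $I$. The statistic has three parts.

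\medskip
\noindent{\it The Wald part.} This is the statistic of \cite{K}. Let $\wh\theta_n(T)$ minimize $\sum_{t\in T}\wh q_t$ over $\Theta$. Put $T_k=(0,k]$, $\overline T_k=(k,n]$ and $\wh\theta_n=\wh\theta_n(T_n)$. Let $\wh F(T)$ and $\wh G(T)$ be the averages over $T$ of $\partial^2\wh q_t$ and $\partial\wh q_t\,\partial\wh q_t^{\,\top}$ at $\wh\theta_n(T)$. Define
\[
\wh\Sigma_{n,k}=\sum_{T\in\{T_k,\overline T_k\}}\frac{|T|}{n}\wh F(T)\wh G(T)^{-1}\wh F(T),
\]
omitting any term in which $\wh G(T)$ is singular. Let $v_n\to\infty$ with $v_n/n\to0$, and $\Pi_n=[v_n,n-v_n]\cap\N$. Set
\[
\wh Q_n^{(1)}=\max_{k\in\Pi_n}\frac{|T_k|^2}{n}\big(\wh\theta_n(T_k)-\wh\theta_n\big)^\top\wh\Sigma_{n,k}\big(\wh\theta_n(T_k)-\wh\theta_n\big).
\]
Define $\wh Q^{(2)}_n$ in the same way with $\overline T_k$ in place of $T_k$, and let $\wh Q_n=\max(\wh Q_n^{(1)},\wh Q_n^{(2)})$.

\medskip
\noindent{\it The block part.} This part detects differences between long regimes. Put
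\[
y_t=\wh Y_t^{-2}(X_t,X_t^2)^\top,\qquad g_t(\theta)=Y_t^{-2}\big(f^t_\theta,\ (f^t_\theta)^2+h^t_\theta\big)^\top .
\]
Fix a probability measure $\nu$ with support $\Theta$. Let $D_t(\theta)\in L^2(\nu)$ be the function $\theta'\mapsto(y_t-\wh g_t(\theta))^\top\wh g_t(\theta')$. Let ${\cal B}_j$ be the partition of $(0,n]$ into $2^j$ intervals of length $n2^{-j}$. Define
\[
\wh U_n=\max_{j\ge0:\,2^j\le n}\ \frac1n\sum_{B\in{\cal B}_j}\Big\|\sum_{t\in B}D_t(\wh\theta_n)\Big\|^2_{L^2(\nu)} .
\]

\medskip
\noindent{\it The scan part.} This part detects short regimes. Fix a sequence $(u_k)_{k\ge1}$, where $u_k$ is a compactly supported $C^1$ function on some $\R^{1+L_k}$. We require that, for every $L$, each compactly supported continuous function on $\R^{1+L}$ be a uniform limit of functions $u_k$. Rational combinations of tensor products of dyadic cubic B-splines will do. We regard $u_k(z,x)$ as a function on $\R\times\R^\N$, and put
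\[
b_k=\sup\{|u_k|+(1+z^2)|\partial_zu_k|\},\qquad c_k=ke^{3b_k}.
\]
Let $\wh\mu_n$ be the empirical law of the residuals $\wh\xi_t=\wh z_t(\wh\theta_n)$. For an interval $I$ and an integer $1\le l\le\sqrt{|I|}$, put $\lambda=l/\sqrt{|I|}$ and
\begin{align}
\wh\Lambda(I;k,l)&=\sum_{t\in I}\Big\{\lambda u_k(\wh\xi_t,\wh\X_{t-1})-\log\int e^{\lambda u_k(z,\wh\X_{t-1})}\,\wh\mu_n(dz)\Big\},\label{Lam}\\
\wh V(I)&=\sup_{k,l}\big\{\wh\Lambda(I;k,l)-(c_kl)^{3/2}\big\}_+,\qquad \wh V(\emptyset)=0.\nonumber
\end{align}
Let ${\cal J}_n$ be the following family of triples $(I,J,w)$, made of two disjoint intervals and a weight.
\begin{itemize}
\item For $i\ge1$, let $x_i=\exp(-i/\log(i+e))$. Take $I=(0,nx_i]$ or $I=(n-nx_i,n]$, $J=\emptyset$, and $w=\log i+2\log\log(i+e)$.
\item For $j\ge1$, $1\le i\le2^j$ and $a,a'\in\{(1+1/j)^s:s=0,\dots,j^2\}$, take
\[
I=\big(n2^{-j}(i-1-a),\,n2^{-j}(i-1)\big],\qquad J=\big(n2^{-j}i,\,n2^{-j}(i+a')\big],\qquad w=j\log2+6\log j .
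\]
\end{itemize}
The sum $\sum_{{\cal J}_n}e^{-w}$ is bounded by an absolute constant. Define
\[
\wh S_n=\sup_{(I,J,w)\in{\cal J}_n}\big\{\wh V(I)+\wh V(J)-w\big\}_+ .
\]

Finally, fix a slowly increasing positive sequence $a_n\to\infty$. The test statistic is
\[
\wh Q_n^+=\wh Q_n+\frac{\wh U_n+\wh S_n}{a_n}.
\]

\section{Asymptotic results}

\subsection{Behaviour under the null hypothesis}

Let $F=E_{\theta_0}\partial^2q_0(\theta_0)$ and $G=E_{\theta_0}[\partial q_0(\theta_0)\partial q_0(\theta_0)^\top]$. The Wald part requires $G$ to be invertible. This follows from {\bf Var} whenever $\xi_0$ takes at least three values, since $\xi_0$ and $\xi_0^2-1$ are then linearly independent.

\begin{Theo}\label{th1}
Under $H_0$, if $\theta_0\in\Tint$ and $G$ is invertible, then $\wh U_n+\wh S_n=O_P(1)$, $\wh Q^{(1)}_n-\wh Q_n^{(2)}=o_P(1)$, and
\[
\wh Q_n^+\ \xrightarrow[n\to\infty]{\cal D}\ \sup_{0\le\tau\le1}\|W_d(\tau)\|^2 .
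\]
\end{Theo}

\begin{cor}
Let $C_\alpha$ be the $(1-\alpha)$-quantile of this limit. Under the assumptions of Theorem \ref{th1}, $P(\wh Q_n^+>C_\alpha)\to\alpha$.
\end{cor}

In particular, the Bonferroni correction used in \cite{K} is not needed.

\subsection{Behaviour under the alternative}

Assume {\bf Den}. Put $\ell_t(\theta)=\log p(z_t(\theta))-\log M^t_\theta$. The Kullback--Leibler rate, and the distance from a path to $H_0$, are
\[
\KL(\vartheta,\theta)=E_\vartheta[\ell_0(\vartheta)-\ell_0(\theta)],\qquad {\cal D}_n=\min_{\theta\in\Theta}\sum_{t=1}^n\KL(\theta(t),\theta).
\]
Fix a compact set $\Theta_0\subset\Tint$. Let ${\cal A}_n(K,m,\rho)$ be the set of paths with values in $\Theta_0$ that have at most $K$ regimes, all of length at least $m$, and satisfy ${\cal D}_n\ge\rho$. We let the integers $K\ge2$ and $m\ge1$ depend on $n$, subject to
\begin{equation}\label{reg}
N:=\frac nm\to\infty,\qquad\frac{\log K}{\log N}\to\beta\in[0,1),\qquad\text{and, if }\beta>0,\quad\frac m{\log N}\to\infty .
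\end{equation}
Put $K'=\lfloor(K-1)/2\rfloor$ and
\[
\rho_n=\begin{cases}\log\log N&\text{if }K=2,\\[2pt] K'(1-\sqrt\beta)^2\log N&\text{if }K\ge3.\end{cases}
\]

\begin{Theo}\label{th2}
Assume {\bf Den}, \eqref{reg} and $a_n=o(\log\log N)$. For all $\eps>0$ and $x>0$,
\[
\inf_{{\cal A}_n(K,m,(1+\eps)\rho_n)}P\big(\wh Q_n^+>x\big)\xrightarrow[n\to\infty]{}1 .
\]
\end{Theo}

For the converse, let $\rho_n'=\rho_n$ if $\beta\le1/4$, and $\rho_n'=K'(1/2-\beta)\log N$ if $1/4<\beta<1/2$.

\begin{Theo}\label{th3}
Assume {\bf Den} and \eqref{reg} with $\beta<1/2$, and let $\theta_0$ be an interior point of $\Theta_0$. If $K$ is unbounded, assume also {\bf Sc}$(\theta_0)$. For every $\eps\in(0,1)$ and every sequence of tests $\varphi_n$,
\[
\limsup_{n\to\infty}\Big\{\inf_{{\cal A}_n(K,m,(1-\eps)\rho_n')}E\varphi_n-E_{\theta_0}\varphi_n\Big\}\le0 .
\]
The tests may depend on $\theta_0$, $p$, $K$, $m$ and the unobserved past.
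\end{Theo}

The case $m=1$ puts no restriction on the change times.

\begin{cor}
Assume {\bf Den}, let $\Theta_0$ have nonempty interior, and fix $K$. The minimax detection boundary for ${\cal D}_n$ over all paths with at most $K$ regimes is $\log\log n$ if $K=2$, and $\lfloor(K-1)/2\rfloor\log n$ if $K\ge3$. If $a_n=o(\log\log n)$, the test $\{\wh Q^+_n>C_\alpha\}$ attains it for every $K$.
\end{cor}

\begin{rem}
A single sequence $a_n=o(\log\log\log n)$ serves for all $m\le n/\log n$. For small changes, $\KL$ is equivalent to half the quadratic form of the Fisher information under the true density (Lemma \ref{kl}). So nothing is lost to first order by not knowing $p$. When $0<\beta\le1/4$, each anomalous regime of the least favourable paths contributes about $(1-\sqrt\beta)^2\log N$ to ${\cal D}_n$. This is below the level $\log N$ at which one such regime could be detected alone.
\end{rem}

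\begin{rem}
The Wald part alone is far from the boundary. Take $X_t=\theta(t)+\xi_t$ with Gaussian noise, and raise $\theta(t)$ by a fixed amount on $n^{\gamma}$ central observations, $0<\gamma<1/2$. All partial sums move by $o(\sqrt n)$, so $\wh Q_n$ keeps its null limit, although ${\cal D}_n$ is of order $n^\gamma$.
\end{rem}

\begin{rem}
Consistency against fixed alternatives does not require {\bf Den}. If two regimes have fixed distinct parameters and lengths proportional to $n$, Lemma \ref{block} gives $\wh U_n\ge cn$ with probability tending to one, whatever the other regimes are.
\end{rem}

\begin{rem}
For $1/4<\beta<1/2$ our two bounds differ by a constant factor, and for $\beta\ge1/2$ we make no claim of optimality. The results are asymptotic. We do not study the choice of $(u_k)$ and $a_n$ in finite samples.
\end{rem}

\section{Proofs of the main results}

Throughout, $\Theta_0$ is a compact subset of $\Tint$. Paths take their values in $\Theta_0$ and may depend on $n$. The positive constants $c,C$ depend neither on $n$ nor on the path. We put $\F_t=\sigma(X_s,s\le t)$, and ``whp'' means ``with probability tending to one''.

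\subsection{Some preliminary results}

Let $\Theta_1\subset\Tint$ be a compact neighbourhood of $\Theta_0$. Suppose that a function is bounded by $B$ on $\Theta$ and that its derivative is bounded by $B$ on $\Theta_1$. Then its increment between $\vartheta\in\Theta_0$ and $\theta\in\Theta$ is at most $CB\|\theta-\vartheta\|$. We use this without comment, so $\Theta$ need not be convex.

By {\bf A} with $i=1$, the function $\sum_j\varrho_j(\theta)$ is continuous on $\Tint$. Hence $\varrho:=\sup_{\Theta_0}\sum_j\varrho_j<1$. From \eqref{model},
\[
\|X_t^\kappa\|_{4/\kappa}\le C+\varrho\sup_{s<t}\|X_s^\kappa\|_{4/\kappa}.
\]
Applying this to the stationary past, and then by induction, gives $\sup_tEX_t^4\le C$. Put $R_t=Y_t-\wh Y_t$ and $R=(\sum_{t\ge1}R_t^2)^{1/2}$. These variables are $\F_0$-measurable, $\|R_t\|_{4/\kappa}\le Cr_t$, and $ER^2+EY_t^2\le C$. For both types of models, uniformly on $\Theta$,
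\begin{equation}\label{basic}
|f^t_\theta|+M^t_\theta+\|\partial f^t_\theta\|+\|\partial M^t_\theta\|\le CY_t,\qquad|\wh f^t_\theta-f^t_\theta|+|\wh M^t_\theta-M_\theta^t|\le CR_t .
\end{equation}
The first bound also holds with hats on both sides.

Let $\mathbb X$ be the separable Banach space of sequences $(x_j)_{j\ge0}$ with norm given by
\[
\|x\|_{\mathbb X}^\kappa=|x_0|^\kappa+\sum_{j\ge1}(\alpha_j+\alpha_j^{(2)}+2^{-j})|x_j|^\kappa .
\]
Put $Z_t=1+\|\X_t\|_{\mathbb X}$, so that $EZ_t^4\le C$. By {\bf A}, $Y_t$ and the $\partial^i\Psi_\theta(X_{t-1},\dots)$, $i\le2$, are continuous functions of $\X_t\in\mathbb X$, uniformly in $\theta$. Every statement below about $\ell_t$ presupposes {\bf Den}.

\begin{lem}\label{env}
(i) We have $\|\partial^iq_t\|+\|\partial^i\wh q_t\|+\|\partial^i\ell_t\|\le CZ_t^4$, on $\Theta$ for $i=0$ and on $\Theta_1$ for $i=1,2$.

(ii) $\partial q_t(\theta(t))$ and $\partial\ell_t(\theta(t))$ are martingale differences, bounded in $L^2$.

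(iii) $\sum_{t\le n}E\|\partial\wh q_t(\theta(t))-\partial q_t(\theta(t))\|=o(\sqrt n)$.
\end{lem}

\begin{proof}
(i) We drop the indices. On $\Theta$ we have $|f|+M+|z|\le CZ$. We claim that, on $\Theta_1$, the first derivatives of $f$ and $M$ are $O(Z)$ and the second ones are $O(Z^2)$. This is clear if $\kappa=1$. If $\kappa=2$, then $\|\partial^ih\|\le CZ^2$, so that $0\le h+s\,v^\top\partial h+CZ^2s^2$ for unit vectors $v$ and $|s|\le c$. Taking $|s|$ to be a small multiple of $\sqrt h/Z$ gives Glaeser's inequality $\|\partial h\|\le CZ\sqrt h$, and the claim follows.

Since $\partial z=-(\partial f+z\,\partial M)/M$, we get $\|\partial z\|\le CZ^2$ and $\|\partial^2z\|\le CZ^3$. Both $z^2$ and $\log p(z)$ have a bounded second derivative in $z$, which yields (i). Truncation only decreases $Z$.

(ii) Under {\bf Den}, integration by parts gives
\begin{equation}\label{ibp}
Eg'(\xi_0)=E[g(\xi_0)\psi(\xi_0)]
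\end{equation}
for every $g\in C^1$ such that $g$, $g'$ and $g\psi$ are $\mu$-integrable. At $\theta=\theta(t)$,
\begin{equation}\label{score}
\partial\ell_t=\frac{\psi(\xi_t)\,\partial f+(\xi_t\psi(\xi_t)-1)\,\partial M}{M},\qquad \partial q_t=-2\,\frac{\xi_t\,\partial f+(\xi_t^2-1)\,\partial M}{M}.
\end{equation}
Both are conditionally centred and bounded by $CY_t(1+\xi_t^2)$.

(iii) If $\kappa=1$, the mean value theorem in the variables $(f,M,\partial f,\partial M)$ bounds the $t$th difference by $CR_tZ_t^3$. If $\kappa=2$, then $\partial q=(h^{-1}-X_t^2h^{-2})\partial h$, $|\wh h^{-2}-h^{-2}|\le CR_t/h$ and $X_t^2=\xi_t^2h$. So the difference is at most $CR_tY_t(1+\xi_t^2)$. In both cases its mean is at most $Cr_t$, by H\"older's inequality. Finally, $\sum r_t^2<\infty$ implies $\sum_{t\le n}r_t=o(\sqrt n)$.
\end{proof}

\begin{lem}\label{lln}
Let $H$ be a continuous map from $\mathbb X$ to a separable Banach space, with $\|H(x)\|\le C(1+\|x\|_{\mathbb X})^4$.

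(i) Let $\vartheta\in\Theta_0$, and let the intervals $I=I_n$ satisfy $|I|\to\infty$ and $|I|^{-1}\sum_{t\in I}\|\theta(t)-\vartheta\|\to0$. Then the averages of $H(\X_t)$ and of $H(\wh\X_t)$ over $I$ converge in $L^1$ to $E_\vartheta H(\X_0)$. This limit is continuous in $\vartheta$.

(ii) Under $H_0$, the average of $H(\wh\X_t)$ over $T$ converges in probability to $E_{\theta_0}H(\X_0)$, uniformly in $T\in{\cal T}_n:=\{T_k,\overline T_k:k\in\Pi_n\}\cup\{T_n\}$.
\end{lem}

We apply the lemma to maps with values in spaces of continuous functions. This gives uniformity in the parameter.

\begin{proof}
(i) Let $X^\circ$ be the stationary solution with parameter $\vartheta$ and the same innovations. The bounded sequence $\epsilon_t=\|X_t^\kappa-(X_t^\circ)^\kappa\|_{4/\kappa}$ satisfies
\[
\epsilon_t\le\sum_{j\ge1}\varrho_j(\vartheta)\epsilon_{t-j}+C\|\theta(t)-\vartheta\| .
\]
Let $\bar\epsilon$ be the upper limit of its averages over $I$. A fixed shift of $I$ does not change $\bar\epsilon$. Hence $\bar\epsilon\le\varrho\bar\epsilon$, and $\bar\epsilon=0$. Moreover $\|X_t-X_t^\circ\|_4^\kappa\le\epsilon_t$, because $X_t$ and $X^\circ_t$ have the same sign when $\kappa=2$.

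Let $\tau$ be uniform on $I$ and independent of the innovations. By Jensen's inequality and the summability of the weights, $\X_\tau-\X_\tau^\circ$ and $\wh\X_\tau-\X_\tau^\circ$ tend to $0$ in $L^4(\mathbb X)$. The law of $\X^\circ_\tau$ does not depend on $n$. By continuity and uniform integrability, $H(\X_\tau)-H(\X^\circ_\tau)$ and $H(\wh\X_\tau)-H(\X_\tau^\circ)$ tend to $0$ in $L^1$. The mean ergodic theorem for $H(\X_t^\circ)$ gives the convergence. For the continuity, take expectations along constant paths that converge to $\vartheta$.

(ii) For an integrable stationary ergodic sequence, uniform convergence over ${\cal T}_n$ follows from the pointwise ergodic theorem, applied forwards from time $1$ and backwards from time $n$. This covers $H(\X_t)$. Let $\eta_t^L$ be the supremum over $i\ge L$ of $\|H(X_t,\dots,X_{t-i},0,\dots)-H(\X_t)\|$. It is stationary and ergodic, and it dominates $\|H(\wh\X_t)-H(\X_t)\|$ for $t>L$. By dominated convergence, $E\eta^L_0\to0$ as $L\to\infty$. The terms with $t\le L$ are negligible because $v_n\to\infty$.
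\end{proof}

We measure the error in the residual law by
\[
w_n=\int\big|\wh\mu_n(-\infty,z]-\mu(-\infty,z]\big|\frac{dz}{1+z^2}.
\]
By {\bf D}, the function $(f,M)\mapsto\arctan((X_t-f)/M)$ has a bounded gradient. So \eqref{basic} gives
\begin{equation}\label{res}
|\arctan\wh\xi_t-\arctan z_t(\theta)|\le C\big(R_t+Y_t\|\wh\theta_n-\theta\|\big),\qquad\theta\in\Theta_0 .
\end{equation}

\begin{lem}\label{qmle}
Let $\bar\theta=\bar\theta_n\in\Theta_0$ be deterministic, with $d_n:=n^{-1}\sum_{t\le n}\|\theta(t)-\bar\theta\|\to0$. Then
\[
\|\wh\theta_n-\bar\theta\|+w_n=O_P(n^{-1/2}+d_n).
\]
\end{lem}

\begin{proof}
We may assume that $\bar\theta\to\vartheta$. By Lemma \ref{lln}, $n^{-1}\sum\wh q_t$ converges to $E_\vartheta q_0$ uniformly on $\Theta$, and its Hessian converges uniformly on $\Theta_1$. By {\bf Id}, $\vartheta$ is the only minimizer of the limit, so $\wh\theta_n\to\vartheta$ in probability. The limiting Hessian at $\vartheta$ is $E_\vartheta[(2\,\partial f\partial f^\top+4\,\partial M\partial M^\top)/M^2]$, which is invertible by {\bf Var}. The first-order condition therefore gives
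\[
\|\wh\theta_n-\bar\theta\|\le O_P(1)\,\Big\|\frac1n\sum_{t\le n}\partial\wh q_t(\bar\theta)\Big\|.
\]
By Lemma \ref{env}, $\|\partial\wh q_t(\bar\theta)-\partial\wh q_t(\theta(t))\|\le CZ_t^4\|\theta(t)-\bar\theta\|$ and $\sum_t\partial\wh q_t(\theta(t))=O_P(\sqrt n)$. This proves the bound on $\wh\theta_n$.

If the residuals are replaced by the innovations, the mean of $w_n$ is at most $\pi n^{-1/2}$. The replacement changes $w_n$ by at most $n^{-1}\sum_t|\arctan\wh\xi_t-\arctan\xi_t|$. This is $O_P(n^{-1/2}+d_n)$, by \eqref{res} with $\theta=\theta(t)$.
\end{proof}

\begin{lem}\label{block}
Under $H_0$, $\wh U_n=O_P(1)$. For arbitrary paths and any $L=L_n\to\infty$ with $L\le n$, whp
\[
\wh U_n^{1/2}\ge c\Big(\frac Ln\min_{\theta\in\R^d}\sum_{j:\,m_j\ge L}m_j\|\theta_j-\theta\|^2\Big)^{1/2}-O_P(1).
\]
\end{lem}

\begin{proof}
For a sequence $(A_t)$ in $L^2(\nu)$, put $|A|_j^2=n^{-1}\sum_{B\in{\cal B}_j}\|\sum_{t\in B}A_t\|^2$. This defines a seminorm, and $|A|_j^2\le\sum_t\|A_t\|^2$.

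By \eqref{basic}, $\wh g_t$ and $\partial\wh g_t$ are bounded, and $\|y_t\|\le C(1+R)^2(1+\xi_t^2)$. Write $D_t(\theta(t))=\epsilon_t+\epsilon_t'$, where $\epsilon'_t$ is the conditional mean given $\F_{t-1}$. Again by \eqref{basic},
\[
\|\epsilon_t'\|\le C(1+R)R_t,\qquad E(\|\epsilon_t\|^2\mid\F_{t-1})\le\sigma^2:=C(1+R)^4 .
\]
We have
\[
|\epsilon|_j^2=\frac1n\sum_{t\le n}\|\epsilon_t\|^2+\frac2n\sum_{B\in{\cal B}_j}\ \sum_{s<t\text{ in }B}\langle\epsilon_s,\epsilon_t\rangle .
\]
The first term is $O_P(1)$ and does not depend on $j$. The second is a martingale sum. Its second moment given $\F_0$ is at most $4\sigma^42^{-j}$, which is summable in $j$. Hence
\begin{equation}\label{noise}
\max_j\big|(D_t(\theta(t)))_t\big|_j=O_P(1).
\end{equation}
Put $A_t(\theta)=D_t(\theta)-D_t(\theta(t))$, so that $\|A_t(\theta)\|\le C\|\theta-\theta(t)\|$. The first assertion now follows from Lemma \ref{qmle}.

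For $\vartheta\in\Theta_0$ and $\theta\in\Theta$, let $\Gamma(\vartheta,\theta)$ be the continuous function $\theta'\mapsto E_\vartheta[(g_0(\vartheta)-g_0(\theta))^\top g_0(\theta')]$. If it vanishes, subtracting its values at $\vartheta$ and at $\theta$ gives $g_0(\vartheta)=g_0(\theta)$ a.s., so $\theta=\vartheta$ by {\bf Id}. If its derivative at $\theta=\vartheta$ in a direction $v$ vanishes, differentiating in $\theta'$ gives $\partial g_0(\vartheta)v=0$ a.s., so $v=0$ by {\bf Var}. Both $\Gamma$ and its $\theta$-derivative are jointly continuous, by Lemma \ref{lln}. By compactness, $\|\Gamma(\vartheta,\theta)\|\ge2c\|\vartheta-\theta\|$ on $\Theta_0\times\Theta$.

Choose $j$ such that $L/8<n2^{-j}\le L/4$. Let ${\cal B}'$ consist of the blocks of ${\cal B}_j$ that lie inside one regime, and let $\theta_B$ be the parameter on $B\in{\cal B}'$. Call $B$ \emph{good} if
\[
\Big\|\sum_{t\in B}A_t(\theta)\Big\|\ge c|B|\,\|\theta_B-\theta\|\qquad\text{for all }\theta\in\Theta .
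\]
The function $|B|^{-1}\sum_{t\in B}A_t(\cdot)-\Gamma(\theta_B,\cdot)$ vanishes at $\theta_B$. Along any sequence of such blocks, it tends to zero uniformly in probability, together with its derivative. This follows from Lemma \ref{lln}, after extracting a subsequence along which $\theta_B$ converges. Therefore $\max_{{\cal B}'}P(B\text{ is bad})\to0$.

Let $\tilde\theta$ be the mean of the $\theta_B$, $B\in{\cal B}'$. By Markov's inequality, simultaneously for all $\theta$,
\[
\sum_{B\text{ bad}}\|\theta_B-\theta\|^2\le2\sum_{B\text{ bad}}\big(\|\theta_B-\tilde\theta\|^2+\|\tilde\theta-\theta\|^2\big)\le o_P(1)\sum_{B\in{\cal B}'}\|\theta_B-\theta\|^2 .
\]
So $|A(\wh\theta_n)|_j^2\ge cL^2n^{-1}\sum_{{\cal B}'}\|\theta_B-\wh\theta_n\|^2$ whp. A regime of length $m_i\ge L$ contains at least $m_i/L$ blocks. Together with \eqref{noise}, this proves the second assertion.
\end{proof}

We next compare $\wh V(I)$ with an adapted quantity. For $\bar\theta\in\Theta_0$, let $\Lambda(I;k,l)$ be given by \eqref{Lam} with $z_t(\bar\theta)$ in place of $\wh\xi_t$ and $\mu$ in place of $\wh\mu_n$. For $\delta\ge0$, put
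\[
\Delta(I)=C_0\Big(R+\delta\Big(\sum_{t\in I}Y_t^2\Big)^{1/2}\Big),\qquad V(I)=\sup_{k,l}\big\{\Lambda(I;k,l)-(c_kl)^{3/2}-c_kl\,\Delta(I)\big\}_+ .
\]
If $\bar\theta$ and $\delta$ are deterministic, then $V(I)$ is $\F_{\max I}$-measurable.

\begin{lem}\label{pert}
The constant $C_0$ can be chosen so that, on the event $\{\|\wh\theta_n-\bar\theta\|+w_n\le\delta\}$,
\[
|\wh\Lambda(I;k,l)-\Lambda(I;k,l)|\le c_kl\,\Delta(I)\qquad\text{for all }I,k,l.
\]
In particular, $\wh V(I)\ge V(I)$ for all $I$ on this event.
\end{lem}

\begin{proof}
The function $u_k$ is $b_k$-Lipschitz in $\arctan z$. By \eqref{res} and the Cauchy--Schwarz inequality, the sums of the first terms in \eqref{Lam} differ by at most $Cb_kl\{R+\delta(\sum_IY_t^2)^{1/2}\}$. Since $\lambda\le1$, the function $e^{\lambda u_k}$ is at least $e^{-b_k}$ and is $\lambda b_ke^{b_k}$-Lipschitz in $\arctan z$. By integration by parts, the two logarithms at time $t$ differ by at most $\lambda b_ke^{2b_k}w_n$. Sum over $I$, and use $Y_t\ge1$ and $b_ke^{2b_k}\le c_k$.
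\end{proof}

\begin{lem}\label{kl}
Assume {\bf Den}. For $\vartheta\in\Theta_0$, put ${\cal I}(\vartheta)=E_\vartheta[\partial\ell_0(\vartheta)\partial\ell_0(\vartheta)^\top]$.

(i) $\KL$ is continuous on $\Theta_0\times\Theta$, and $c\|\theta'-\theta\|^2\le\KL(\theta',\theta)\le C\|\theta'-\theta\|^2$ there. The matrix ${\cal I}(\vartheta)$ is positive definite, and as $\theta',\theta\to\vartheta$,
\[
\KL(\theta',\theta)=(\tfrac12+o(1))(\theta'-\theta)^\top{\cal I}(\vartheta)(\theta'-\theta).
\]

(ii) Suppose that the path equals $\theta'$ on $I$, where $|I|\to\infty$ and $\theta',\theta\to\vartheta$. With $e=|I|\,\KL(\theta',\theta)$,
\[
\sum_{t\in I}\{\ell_t(\theta')-\ell_t(\theta)\}=(1+o_P(1))\,e+O_P(\sqrt e).
\]
\end{lem}

\begin{proof}
By Lemmas \ref{env} and \ref{lln}, $E_{\theta'}\ell_0(\theta)$ is continuous on $\Theta_0\times\Theta$, and $E_{\theta'}\partial^2\ell_0(\theta)$ is continuous on $\Theta_0\times\Theta_1$. Since $|\psi(z)|\le C(1+|z|)$, we may apply \eqref{ibp} to $\psi$, $z\psi$ and $z^2\psi$. This gives the information identity $-E_\vartheta\partial^2\ell_0(\vartheta)={\cal I}(\vartheta)$. By \eqref{ibp} and \eqref{score},
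\[
E_\vartheta(\xi_0\,\partial\ell_0(\vartheta)\mid\F_{-1})=\partial f^0_\vartheta/M^0_\vartheta,\qquad E_\vartheta(\xi_0^2\,\partial\ell_0(\vartheta)\mid\F_{-1})=2\,\partial M^0_\vartheta/M^0_\vartheta .
\]
So ${\cal I}(\vartheta)$ is positive definite, by {\bf Var}. Taylor's formula at $\theta'$, where the expected score is zero, gives the expansion. If $\KL(\theta',\theta)=0$, the two conditional densities agree a.s., and $\theta=\theta'$ by {\bf Id}. The two-sided bound follows by compactness.

For (ii), expand the sum at $\theta'$. The linear term is $O_P(\sqrt e)$ by Lemma \ref{env}(ii). The quadratic term is $(1+o_P(1))e$ by Lemma \ref{lln}.
\end{proof}

The next lemma shows that $V(I)$ recovers the whole divergence of a regime, whether the change is large or small.

\begin{lem}\label{wit}
Assume {\bf Den}. For each $\eta\in(0,1)$ there is a constant $A_\eta$ with the following property. For all $\bar\theta\in\Theta_0$ and $\delta\ge0$, all paths, and all intervals $I$ on which the path has a constant value $\theta'$,
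\[
P\Big(V(I)\ge(1-\eta)|I|\,\KL(\theta',\bar\theta)-A_\eta(1+|I|\delta^2)\Big)\ge1-\eta .
\]
\end{lem}

\begin{proof}
Suppose not, and take a sequence of counterexamples with constants tending to infinity. Put $e=|I|\,\KL(\theta',\bar\theta)$. Since $V\ge0$, we must have $e/(1+|I|\delta^2)\to\infty$. Thus $|I|\to\infty$ and $\Delta(I)=o_P(\sqrt e)$. We may assume that $\theta'\to\vartheta'$ and $\bar\theta\to\vartheta$. For fixed $k$ and $l=O(\sqrt e)$, both penalties in $V(I)$ are $o_P(e)$. We therefore reach a contradiction if we find such $k$ and $l$ with
\begin{equation}\label{goal}
\Lambda(I;k,l)\ge(1-\eta/2)\,e\qquad\text{whp}.
\end{equation}
For fixed $k$ we may replace $\wh\X_{t-1}$ by $\X_{t-1}$, since this alters at most $L_k$ bounded terms. Note also that, for any finite measure on $\R\times\R^\N$, a bounded measurable function is the $L^2$ limit of a uniformly bounded sequence of functions $u_k$.

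\smallskip
{\it Case $\vartheta'\ne\vartheta$.} Take $l=\lfloor\sqrt{|I|}\rfloor$, so that $\lambda\to1$. By Lemma \ref{lln}, $\Lambda(I;k,l)/|I|\to\Phi(u_k)$ in probability, where
\[
\Phi(u)=E_{\vartheta'}\Big[u(z_0(\vartheta),\X_{-1})-\log\int e^{u(z,\X_{-1})}\mu(dz)\Big].
\]
Let $\exp u^*(\cdot,\X_{-1})$ be the $\mu$-density of the conditional law of $z_0(\vartheta)$ under $P_{\vartheta'}$. Then $u^*(z_0(\vartheta),\X_{-1})=\ell_0(\vartheta')-\ell_0(\vartheta)$ is integrable, and $\Phi(u^*)=\KL(\vartheta',\vartheta)$. Let $u^*_B$ be $u^*$ truncated at $\pm B$. Since $e^{u_B^*}\le1+e^{u^*}$ and $\log x\le x-1$, dominated convergence gives $\liminf_{B\to\infty}\Phi(u^*_B)\ge\KL(\vartheta',\vartheta)$.

Now approximate $u_B^*$ boundedly by functions $u_k$, with respect to the sum of the laws of $(z_0(\vartheta),\X_{-1})$ and $(\xi_0,\X_{-1})$. This gives $\sup_k\Phi(u_k)\ge\KL(\vartheta',\vartheta)$, and \eqref{goal} follows.

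\smallskip
{\it Case $\vartheta'=\vartheta$.} Write $\theta'-\bar\theta=sv_n$ with $s>0$ and unit vectors $v_n$. We may assume that $v_n\to v$. Then $e\sim\frac12|I|s^2v^\top{\cal I}(\vartheta)v$. Take $l=\lfloor s\sqrt{|I|}\rfloor$, so that $\lambda\sim s\to0$. Put $u=u_k$ and omit its second argument. Since $z_t(\theta')=\xi_t$ on $I$,
\[
\Lambda(I;k,l)\ge\lambda\sum_{t\in I}\Big\{u(\xi_t)-\int u\,d\mu\Big\}+\lambda\sum_{t\in I}\big\{u(z_t(\bar\theta))-u(z_t(\theta'))\big\}-\frac{\lambda^2}2\sum_{t\in I}\int u^2d\mu-O(\lambda^3|I|).
\]
The first term is a martingale sum of order $O_P(\sqrt e)$. The $\theta$-derivative of $u(z_t(\theta))$ is $-\partial_zu\cdot(\partial f+z\,\partial M)/M$, which is $O(Y_t)$. By Lemma \ref{lln}, the second term divided by $|I|s^2$ converges in probability to
\[
E_\vartheta\big[\partial_zu(\xi_0)\,v^\top(\partial f^0_\vartheta+\xi_0\,\partial M^0_\vartheta)/M^0_\vartheta\big]=E_\vartheta\big[u(\xi_0)\,v^\top\partial\ell_0(\vartheta)\big].
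\]
The equality is \eqref{ibp} for $u$ and $zu$. Applying Lemma \ref{lln} to the third term as well, we get
\[
\frac{\Lambda(I;k,l)}{|I|s^2}\ge\frac12v^\top{\cal I}(\vartheta)v-\frac12E_\vartheta\big[u_k(\xi_0,\X_{-1})-v^\top\partial\ell_0(\vartheta)\big]^2-o_P(1).
\]
The last expectation can be made arbitrarily small by the choice of $k$. This gives \eqref{goal}.
\end{proof}

Under {\bf Den}, two paths $\tilde\theta(\cdot)$ and $\theta(\cdot)$ with the same initial value have likelihood ratio
\begin{equation}\label{lr}
\exp\sum_{t=1}^n\{\ell_t(\tilde\theta(t))-\ell_t(\theta(t))\}\qquad\text{on }\F_n .
\end{equation}

\begin{lem}\label{mix}
Assume {\bf Den}. Consider $H=H_n\to\infty$ paths. Suppose that the $i$th equals $\theta_0$ outside an interval $B_i\subset(1,n]$, and that the $B_i$ are disjoint. Let $P_i$ be its law and $L_i=dP_i/dP_{\theta_0}$. If $\max_iP_i(L_i>H^{1-\eta})\to0$ for some $\eta>0$, then $E_{\theta_0}|H^{-1}\sum_iL_i-1|\to0$.
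\end{lem}

\begin{proof}
Put $L_i'=L_i{\bf 1}\{L_i\le H^{1-\eta}\}$ and $L_i''=E_{\theta_0}(L_i'\mid\F_{\min B_i-1})\le1$. Both $L_i-L_i'$ and $1-L_i''$ are nonnegative, with mean $P_i(L_i>H^{1-\eta})$. In time order, the $L_i'-L_i''$ are martingale differences with variance at most $H^{1-\eta}$. So their average has variance at most $H^{-\eta}$.
\end{proof}

\subsection{Proofs of the theorems}

\noindent{\bf Proof of Theorem \ref{th1}.} Lemma \ref{block} gives $\wh U_n=O_P(1)$.

\smallskip
{\it The scan part.} Apply Lemma \ref{pert} with $\bar\theta=\theta_0$ and $\delta=\|\wh\theta_n-\theta_0\|+w_n$. By Lemma \ref{qmle}, $\zeta:=\Delta(T_n)=O_P(1)$. Since $\zeta x-x^{3/2}/2\le\zeta^3$ for $x\ge0$,
\[
e^{\wh V(I)-\zeta^3}\le\Xi(I):=1+\sum_{k,l}\exp\big\{\Lambda(I;k,l)-\tfrac12(c_kl)^{3/2}\big\}.
\]
Here $z_t(\theta_0)=\xi_t$, so $e^{\Lambda(I;k,l)}$ has conditional mean one given $\F_{\min I-1}$. As $c_k\ge k$, the conditional mean of $\Xi(I)$ is bounded by an absolute constant. Hence $E[\Xi(I)\Xi(J)]\le C$ for disjoint intervals, and
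\[
Ee^{\wh S_n-2\zeta^3}\le1+\sum_{{\cal J}_n}e^{-w}E[\Xi(I)\Xi(J)]\le C .
\]
Thus $\wh S_n=O_P(1)$.

\smallskip
{\it The Wald part.} Put $A_k=\sum_{t\le k}\partial q_t(\theta_0)$. The summands are stationary, ergodic, square integrable martingale differences. So $n^{-1/2}G^{-1/2}A_{\lfloor n\tau\rfloor}$ converges weakly to a standard Brownian motion in $\R^d$ \cite[Theorem 23.1]{Bil}.

All the following estimates are uniform in $T\in{\cal T}_n$ and $k\in\Pi_n$. By Lemma \ref{lln}(ii), $\wh\theta_n(T)\to\theta_0$ and $\wh F(T)\to F$ in probability. The first-order condition and Lemma \ref{env}(iii) give
\[
|T|\big(\wh\theta_n(T)-\theta_0\big)=-F^{-1}\sum_{t\in T}\partial q_t(\theta_0)+o_P(\sqrt n).
\]
Therefore both $-k(\wh\theta_n(T_k)-\wh\theta_n)$ and $(n-k)(\wh\theta_n(\overline T_k)-\wh\theta_n)$ equal
\begin{equation}\label{bridge}
F^{-1}\Big(A_k-\frac knA_n\Big)+o_P(\sqrt n).
\end{equation}

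It remains to show that $\wh\Sigma_{n,k}\to FG^{-1}F$. Fix $\eta>0$. If $|T|\ge\eta n$, then $\wh\theta_n(T)-\theta_0=O_P(n^{-1/2})$, and Lemma \ref{env} gives
\[
\sum_{t\in T}\|\partial\wh q_t(\wh\theta_n(T))-\partial q_t(\theta_0)\|^2\le O_P(n^{-1})\sum_{t\le n}Z_t^8+2\Big(\sum_{t\le n}\|\partial\wh q_t(\theta_0)-\partial q_t(\theta_0)\|\Big)^2=o_P(n).
\]
We used $\max_{t\le n}Z_t^4=o_P(n)$. Hence $\wh G(T)\to G$ for these sets. For any $T\in{\cal T}_n$, the matrix $\wh G(T)$ dominates the average of $\partial\wh q_t\partial\wh q_t^{\,\top}/(1+\|\partial\wh q_t\|^2)$ at $\wh\theta_n(T)$. By Lemma \ref{lln}(ii), this average has a positive definite limit. So whp the sets with $|T|<\eta n$ contribute at most $C\eta$ to $\wh\Sigma_{n,k}$. Letting $\eta\to0$ proves the claim.

By \eqref{bridge}, both $\wh Q_n^{(1)}$ and $\wh Q^{(2)}_n$ equal $\max_{k\in\Pi_n}n^{-1}\|G^{-1/2}(A_k-\frac knA_n)\|^2+o_P(1)$. Since $v_n/n\to0$, the theorem follows from the continuous mapping theorem. \qed

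\bigskip
\noindent{\bf Proof of Theorem \ref{th2}.} Take any sequence of paths in ${\cal A}_n(K,m,(1+\eps)\rho_n)$. It suffices to show that every subsequence has a further subsequence along which $(\wh U_n+\wh S_n)/a_n\to\infty$ in probability. We extract subsequences freely, and we assume that either $K=2$ for all $n$ or $K\ge3$ for all $n$. The lemmas are applied with a compact neighbourhood of $\Theta_0$ in place of $\Theta_0$.

Put $\omega=(\log\log N/a_n)^{1/2}$ and $L=n/(K\omega)$. Both tend to infinity, the latter because $\beta<1$. Call a regime \emph{long} if $m_j\ge L$, and \emph{short} otherwise. The short regimes have total length at most $n/\omega$. Among the parameters of the long regimes, let $\bar\theta$ be the closest to their length-weighted mean. Then
\begin{equation}\label{centre}
\sum_{\text{long}}m_j\|\theta_j-\bar\theta\|^2\le2\min_{\theta\in\R^d}\sum_{\text{long}}m_j\|\theta_j-\theta\|^2 .
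\end{equation}
We may assume that $\bar\theta$ converges. Put $e_j=m_j\KL(\theta_j,\bar\theta)$ and ${\cal E}=\sum_je_j$. Then
\[
{\cal E}\ge{\cal D}_n\ge(1+\eps)\rho_n\ge cK\log\log N .
\]

\smallskip
{\it Step 1: long regimes.} Suppose that $\sum_{\text{long}}e_j\ge c\,{\cal E}$. By \eqref{centre} and Lemmas \ref{block} and \ref{kl}, whp $\wh U_n\ge c\,{\cal E}/(K\omega)\ge c\,a_n\omega$, and we are done. From now on we assume that $\sum_{\text{long}}e_j=o({\cal E})$.

\smallskip
{\it Step 2: removing the estimators.} Now ${\cal E}\le Cn/\omega$, and so $d_n\le C({\cal E}/n)^{1/2}\to0$. Put $\delta^2=\sqrt\omega\,{\cal E}/n$. By Lemmas \ref{qmle} and \ref{pert}, whp $\wh V(I)\ge V(I)$ for all $I$. For a short regime, $1+m_j\delta^2=o({\cal E}/K)$. Suppose that $I_j$ lies inside such a regime and that $|I_j|\ge(1-o(1))m_j-1$. Then Lemma \ref{wit} gives, along any deterministic sequence of indices $j$,
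\begin{equation}\label{one}
V(I_j)\ge(1-o_P(1))\,e_j-o_P({\cal E}/K).
\end{equation}
We shall deduce that $\wh S_n\ge c\log\log N$ whp, which is enough.

\smallskip
{\it Step 3: the first and last regimes.} Suppose that one of them is short and has $e_j\ge c\,{\cal E}$. Let $i$ be the first index with $nx_i\le m_j$. Then $i\to\infty$ and $x_i/x_{i-1}\to1$, so $nx_i\sim m_j$. Moreover $\log i\sim\log\log(n/m_j)\le\log\log N$. Hence whp
\[
\wh S_n\ge(1-o_P(1))\,e_j-(1+o(1))\log\log N .
\]
If $K\ge3$, then $e_j\ge c\log N$ and we are done. If $K=2$, this case necessarily occurs, with $e_j={\cal E}\ge(1+\eps)\log\log N$, and we are done again. So we may assume that $K\ge3$ and that the short interior regimes carry $(1-o(1)){\cal E}$.

\smallskip
{\it Step 4: one strong pair.} There are at most $K-2$ interior regimes. Split them into at most $K'$ groups, each made of one regime or two adjacent regimes. Let $e_g$ be the sum of the $e_j$ over the short regimes of group $g$.

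Choose the resolution $j_0$ in ${\cal J}_n$ so that $N\log N\le2^{j_0}<2N\log N$. The mesh $n2^{-j_0}$ is then $o(m)$, and the weight is $(1+o(1))\log N$. For two adjacent regimes, choose $i$ so that the $i$th cell contains the change time between them. Take the largest $a$ and $a'$ for which $(a+1)n2^{-j_0}$ and $(a'+1)n2^{-j_0}$ do not exceed the respective lengths. The two resulting intervals lie inside the two regimes and cover them as required for \eqref{one}. A group with one regime is paired with either neighbour. Let $V_g$ be the sum of the $V(I_j)$ over the short regimes of $g$. As $\wh V\ge0$, whp
\begin{equation}\label{scan}
\wh S_n\ge\max_gV_g-(1+o(1))\log N .
\end{equation}
We have $\max_ge_g\ge(1-o(1)){\cal E}/K'$. By \eqref{one}, the group with the largest $e_g$ satisfies $V_g\ge(1-o_P(1))e_g$. This finishes the proof if $\liminf\max_ge_g/\log N>1$, which is always the case when $\beta=0$.

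\smallskip
{\it Step 5: many weak pairs.} It remains to treat $\beta>0$ with $\max_ge_g\le2\log N$. Then ${\cal E}/K=O(\log N)$. Since $\sum_ge_g\ge(1+\eps-o(1))\rho_n$, the set
\[
{\cal G}=\big\{g:\ e_g\ge(1+\eps/2)(1-\sqrt\beta)^2\log N\big\}
\]
has at least $cK'=N^{\beta+o(1)}$ elements. Fix $\eta>0$ so small that
\[
\Big(\sqrt{1+2\eta}-\sqrt{1+\eps/2}\,(1-\sqrt\beta)\Big)_+^2\le\beta-2\eta .
\]
We show that whp one of the events $\Omega_g=\{V_g\ge(1+\eta)\log N\}$, $g\in{\cal G}$, occurs. By \eqref{scan}, this suffices.

For $g\in{\cal G}$, put $\chi=\max\{1,((1+2\eta)\log N/e_g)^{1/2}\}$, which is bounded. On the short regimes of $g$, replace $\theta_j$ by $\tilde\theta_j=\bar\theta+\chi(\theta_j-\bar\theta)$. Let $\tilde P_g$ be the law under this modified path. On these regimes, $\|\theta_j-\bar\theta\|^2\le C\log N/m\to0$. So Lemma \ref{kl}(i) gives, with sums over these regimes,
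\begin{align*}
\sum m_j\KL(\tilde\theta_j,\bar\theta)&=(1+o(1))\chi^2e_g\ge(1+2\eta-o(1))\log N,\\
\sum m_j\KL(\tilde\theta_j,\theta_j)&=(1+o(1))(\chi-1)^2e_g\le(\beta-2\eta+o(1))\log N .
\end{align*}
Put $\Omega_g'=\Omega_g\cap\{d\tilde P_g/dP\le N^{\beta-\eta}\}$. Apply Lemmas \ref{wit} and \ref{kl}(ii) to the modified path, along an arbitrary sequence of groups. In view of \eqref{lr}, we obtain $\min_{g\in{\cal G}}\tilde P_g(\Omega_g')\to1$.

Let $\F_{g-}$ be the $\sigma$-field of the past before group $g$. The laws $P$ and $\tilde P_g$ agree on it. Hence
\[
p_g:=P(\Omega_g\mid\F_{g-})\ge N^{-\beta+\eta}\,\tilde P_g(\Omega_g'\mid\F_{g-}).
\]
The last factor lies in $[0,1]$, and its $P$-mean tends to one uniformly in $g$. Therefore $\sum_{\cal G}p_g\ge\frac12N^{-\beta+\eta}|{\cal G}|$ whp, and this bound tends to infinity. Each $\Omega_g$ is determined before the next group begins, and $(1-x)e^x\le1$. So successive conditioning gives
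\[
E\Big[\exp\Big(\sum_{\cal G}p_g\Big)\prod_{\cal G}{\bf 1}_{\Omega_g^c}\Big]\le1 .
\]
Thus the probability that no $\Omega_g$ occurs tends to zero. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{th3}.} It suffices to find a prior on paths that gives mass $1-o(1)$ to ${\cal A}_n(K,m,(1-\eps)\rho_n')$, and whose mixture law is $o(1)$ away from $P_{\theta_0}$ in total variation on $\F_n$. Passing to subsequences, we may assume that $K$ is constant or tends to infinity.

Our paths equal some $\theta'\to\theta_0$ at $n'=o(n)$ times, and $\theta_0$ elsewhere. For such a path, the minimizer $\theta$ in the definition of ${\cal D}_n$ satisfies $(n-n')\KL(\theta_0,\theta)\le n'\KL(\theta',\theta_0)$. By Lemma \ref{kl}(i), $\|\theta-\theta_0\|=o(\|\theta'-\theta_0\|)$, and so
\begin{equation}\label{dist}
{\cal D}_n=(1+o(1))\,n'\,\KL(\theta',\theta_0).
\end{equation}

\smallskip
{\it Case $K=2$.} Put $g=\lceil\rho_n^2\rceil$ and $n_i=mg^i$. Let $H$ be the largest integer with $g^{H+1}\le N$, so that $\log H\sim\rho_n$. For $1\le i\le H$, choose $\theta^{(i)}\in\Theta_0$ with $n_i\KL(\theta^{(i)},\theta_0)=(1-\eps/2)\rho_n$. These values exist for large $n$, and they tend to $\theta_0$ uniformly. The path that switches from $\theta_0$ to $\theta^{(i)}$ after time $n-n_i$ is admissible, by \eqref{dist}.

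Modify this path by returning to $\theta_0$ after time $n-n_{i-1}$. By \eqref{lr}, Taylor's formula and Lemma \ref{env}, the Kullback--Leibler divergence between the two laws is at most
\[
Cn_{i-1}\|\theta^{(i)}-\theta_0\|^2=O(\rho_n/g)\to0 .
\]
By Pinsker's inequality, we may use the modified paths. They differ from $\theta_0$ on the disjoint intervals $(n-n_i,n-n_{i-1}]$. By Lemma \ref{kl}(ii), $\log L_i=(1-\eps/2+o_P(1))\log H$ under $P_i$, uniformly in $i$. Lemma \ref{mix} shows that the uniform prior has the required property.

\smallskip
For $K\ge3$, put $b=\max(m,\lceil\log^2N\rceil)$ and $H=\lfloor(n/b-1)/2\rfloor=N^{1+o(1)}$. Let $B_i=((2i-1)b,2ib]$ for $1\le i\le H$. A path that equals $\theta'$ on at most $K'$ of these blocks, and $\theta_0$ elsewhere, has at most $K$ regimes, all of length at least $m$. Let $L_i$ be the likelihood ratio when only $B_i$ is used. By \eqref{lr}, the ratio for several blocks is the product of their $L_i$.

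\smallskip
{\it Case of a constant $K\ge3$.} Choose $\theta'\to\theta_0$ with $b\,\KL(\theta',\theta_0)=(1-\eps/2)\log N$. Form $K'$ disjoint sets of $\lfloor H/K'\rfloor$ blocks, and draw one block from each, uniformly and independently. The resulting paths are admissible, by \eqref{dist}. The likelihood ratio of the mixture is a product of $K'$ averages of the $L_i$. Each average tends to $1$ in probability, by Lemmas \ref{kl}(ii) and \ref{mix}. The product has mean one, so it tends to $1$ in $L^1$ by Scheff\'e's lemma.

\smallskip
{\it Case $K\to\infty$.} Write $\rho_n'=K'r^*\log N$, and put $r=(1-\eps/4)r^*$. Take $\theta'=\theta^{[s]}$, where $s\to0$ is such that $b\,\KL(\theta',\theta_0)=r\log N$. Use each block independently with probability $p_n=(1-\eps/4)K'/H$. With prior probability tending to one, the number of blocks used lies between $(1-\eps/2)K'$ and $K'$. The path is then admissible, by \eqref{dist}.

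Under $P_{\theta_0}$,
\[
\ell_t(\theta^{[s]})-\ell_t(\theta_0)=\Upsilon_s(\xi_t),\qquad\text{where }\Upsilon_s(z)=\log\frac{e^{-s}p(e^{-s}z)}{p(z)} .
\]
So the $L_i$ are iid. As $s\to0$, $\Upsilon_s(\xi_0)/s\to\xi_0\psi(\xi_0)-1$. By {\bf Sc}, these ratios are dominated by a variable with an exponential moment. Put $J=E(\xi_0\psi(\xi_0)-1)^2>0$. Since $Ee^{\Upsilon_s}=1$, dominated convergence gives, for $1<\gamma\le2$,
\begin{align*}
Ee^{\gamma\Upsilon_s}-1&=E\big[e^{\gamma\Upsilon_s}-1-\gamma(e^{\Upsilon_s}-1)\big]\sim\gamma(\gamma-1)Js^2/2,\\
\KL(\theta',\theta_0)&=E\big[\Upsilon_se^{\Upsilon_s}-e^{\Upsilon_s}+1\big]\sim Js^2/2 .
\end{align*}
Therefore $E_{\theta_0}L_1^\gamma=N^{\gamma(\gamma-1)r+o(1)}$.

The mixture has likelihood ratio $\bar L=\prod_i(1+p_n(L_i-1))$. For $x\ge-1$ we have $\sqrt{1+x}\ge1+x/2-|x|^\gamma$. Also $E_{\theta_0}|L_1-1|^\gamma\le2E_{\theta_0}L_1^\gamma$. Hence
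\[
1-E_{\theta_0}\sqrt{\bar L}\le2Hp_n^\gamma E_{\theta_0}L_1^\gamma=N^{1-\gamma(1-\beta)+\gamma(\gamma-1)r+o(1)} .
\]
The exponent has a negative limit if
\[
r<\frac{\gamma(1-\beta)-1}{\gamma(\gamma-1)} .
\]
If $\beta=0$, the right side is $1/\gamma$, and we take $\gamma$ close to $1$. If $0<\beta\le1/4$, it equals $(1-\sqrt\beta)^2$ for $\gamma=1/(1-\sqrt\beta)$. If $1/4<\beta<1/2$, it equals $1/2-\beta$ for $\gamma=2$. In each case the inequality holds, because $r<r^*$. Thus $E_{\theta_0}\sqrt{\bar L}\to1$, which implies $E_{\theta_0}|\bar L-1|\to0$. \qed

\end{document}
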